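\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Ab}{\mathbf{A}}\newcommand{\Bb}{\mathbf{B}}\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}\newcommand{\Eb}{\mathbf{E}}\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}\newcommand{\Ib}{\mathbf{I}}\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Nb}{\mathbf{N}}\newcommand{\Ob}{\mathbf{O}}\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Rb}{\mathbf{R}}\newcommand{\Sm}{\mathbf{S}}\newcommand{\Tb}{\mathbf{T}}
\newcommand{\Ub}{\mathbf{U}}\newcommand{\Vb}{\mathbf{V}}\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}\newcommand{\Yb}{\mathbf{Y}}\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}\newcommand{\Pib}{\boldsymbol{\Pi}}
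\newcommand{\R}{\mathbb{R}}\newcommand{\ts}{{\mathsf T}}\newcommand{\ve}{\varepsilon}
\newcommand{\ssel}{s_{\mathrm{sel}}}\newcommand{\sobl}{s_{\mathrm{obl}}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\codim}{codim}

\title{The Optimal Size of Projection-Cost Preserving Sketches\\ in Schatten Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how many rows a sketch needs in order to preserve the Schatten $p$-norm cost of every rank-$k$ projection, up to relative error $\ve$ and a fixed additive constant. For weighted subsets of the rows, the answer is $\Theta(\min\{k/\ve^2,(k/\ve)^{4/3}\})$ when $p<4/3$ and $\Theta(\min\{k/\ve^2,k^{2-p/2}/\ve^p\})$ when $4/3<p\le2$. At $p=4/3$ our bounds match up to a power of $\log(1/\ve)$. Thus the nuclear norm admits smaller coresets than the Frobenius norm. Oblivious sketches need $\Theta(k/\ve^2)$ rows for every $p\le 2$. For $p>2$ and inputs with $n$ rows, both kinds of sketch need $\Theta(\min\{n,k^{2/p}n^{1-2/p}/\ve^2\})$ rows.
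\end{abstract}

{\small
\emph{Keywords:} Projection-cost preservation, Schatten norms, Coresets, Matrix sketching, Matrix discrepancy

\emph{Mathematics Subject Classification:} 15A45, 15A60, 65F55, 68W20, 68W25
}

\section{Introduction}

A projection-cost preserving sketch is a small matrix that can stand in for a large one in every low-rank approximation problem at once, whatever the constraints. Such sketches are well understood when the error is measured in the Frobenius norm. This paper determines their optimal size in the other Schatten norms.

For $0<p<\infty$, let $\|\Bb\|_p^p=\sum_i\sigma_i(\Bb)^p$, so that $p=1$ gives the nuclear norm and $p=2$ the Frobenius norm. Given $\Ab\in\R^{n\times d}$ and a set $\Omega$ of orthogonal projections of rank at most $k<d$, the \emph{constrained low-rank approximation} problem is
\begin{equation}\label{eq:problem}
\min_{\Pb\in\Omega}\ \|\Ab-\Ab\Pb\|_p^p .
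\end{equation}
If the columns of $\Xb$ are an orthonormal basis of the kernel of $\Pb$, the cost of $\Pb$ equals $\|\Ab\Xb\|_p^p$. The following is the definition of Cohen, Elder, Musco, Musco and Persu~\cite{CEMMP}, with the exponent $2$ replaced by~$p$.

\begin{definition}\label{def:pcp}
Let $\Wb\in\R^{s\times n}$. The matrix $\Wb\Ab$ is a \emph{$(k,p,\ve)$-sketch} of $\Ab$ if there is a real number $c$ such that
\begin{equation}\label{eq:pcp}
\Big|\,\|\Wb\Ab\Xb\|_p^p+c-\|\Ab\Xb\|_p^p\,\Big|\le\ve\,\|\Ab\Xb\|_p^p
\end{equation}
for all $0\le j\le k$ and all $\Xb\in\R^{d\times(d-j)}$ with $\Xb^\ts\Xb=\Ib$.
\end{definition}

\noindent Solving eqn.~\eqref{eq:problem} with $\Wb\Ab$ in place of $\Ab$ then gives a $\frac{1+\ve}{1-\ve}$-approximate solution for every $\Omega$, and the value of $c$ is never needed.\footnote{For $p<2$ the constant $c$ cannot be dropped; see Section~\ref{sec:limits}. Requiring rank exactly $k$ would not change our results, since one can append $k$ zero columns to $\Ab$.}

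We consider the two standard kinds of sketching matrix. A \emph{row selection} is a matrix $\Wb$ with one non-zero entry in each row, so that $\Wb\Ab$ is a weighted subset of the data, or \emph{coreset}. Let $\ssel(n)$ be the least $s$ such that every $\Ab$ with $n$ rows has a $(k,p,\ve)$-sketch given by a row selection with at most $s$ rows. An \emph{oblivious} sketch draws $\Wb$ from a distribution that does not depend on $\Ab$. Let $\sobl(n)$ be the least $s$ for which some such distribution succeeds with probability at least $9/10$ on each $\Ab$ with $n$ rows. Our main result determines both quantities. The symbol $\asymp$ hides factors that depend only on $p$.

\begin{theorem}\label{thm:main}
For every $0<p<\infty$ there is $\ve_p>0$ such that the following hold for all $k\ge1$, $n\ge2k$ and $0<\ve\le\ve_p$.
\begin{enumerate}
\item[(a)] If $p\le2$ and $\gamma=\max\{p,4/3\}$, then
\[
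\sup_n\ssel(n)\asymp\min\Big\{\frac{k}{\ve^2},\ \frac{k^{2-\gamma/2}}{\ve^{\gamma}}\Big\},
\]
except that at $p=4/3$ the upper bound carries an extra factor $\log^{O(1)}(1/\ve)$.
\item[(b)] If $p\le2$, then $\sobl(n)\asymp\min\{n,\,k/\ve^2\}$.
\item[(c)] If $p>2$, then $\ssel(n)\asymp\sobl(n)\asymp\min\{n,\,k^{2/p}n^{1-2/p}/\ve^2\}$.
\end{enumerate}
\end{theorem}

\noindent There are two phase transitions. The size is independent of the dimensions exactly when $p\le2$. As $p$ decreases from $2$, the exponent of $1/\ve$ for coresets falls with $p$ until $p=4/3$, and then stays constant. For example, the nuclear norm needs $\Theta((k/\ve)^{4/3})$ rows when $\ve\le k^{-1/2}$, whereas the Frobenius norm needs $\Theta(k/\ve^2)$.

The idea behind part (a) is that $s$ weights can be used to reproduce about $s$ entries of $\Ab^\ts\Ab$ exactly, in the basis of singular vectors, while the other entries are approximated as well as by random sampling. For $p<4/3$ the entries that matter most form a $\sqrt s\times\sqrt s$ square. For $p>4/3$ they form a $k\times(s/k)$ strip. Section~\ref{sec:structural} gives a structural condition that quantifies this, Section~\ref{sec:upper} shows how to satisfy it, and Section~\ref{sec:lower} proves the lower bounds.

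\subsection{Related Work}

For $p=2$, sketches with $O(k/\ve^2)$ rows were obtained in~\cite{CEMMP}, both by random projection and by row selection. Ridge leverage score sampling was analyzed in~\cite{CMM}; see~\cite{MM} for a survey. Chowdhury, Yang and Drineas~\cite{CYD} unified these analyses through structural conditions based on matrix multiplication. They asked for analogous results in other Schatten norms, and that question is our starting point.

The closest earlier work is by Li and Woodruff~\cite{LW}. Their algorithms for Schatten-norm low-rank approximation use a row sample that preserves the contribution of the largest $k/\ve$ singular values to every projection cost. The sample has $\widetilde O(k^{2/p}/\ve^{1+4/p})$ rows for $1\le p<2$, which is $\widetilde O(k^2/\ve^5)$ for the nuclear norm, and $\widetilde O(k^{2/p}n^{1-2/p}/\ve^{2+2/p})$ rows for $p>2$. So upper bounds that change behavior at $p=2$ were already known, although they were not optimal. The coresets for $\ell_p$ subspace approximation in~\cite{WY,LMW} concern a different cost, the sum of the $p$-th powers of the row norms of $\Ab\Xb$.

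Our row selection uses the partial coloring approach to sparsification of Reis and Rothvoss~\cite{RR}, to which linear constraints were added in~\cite{JRT,LWZ}. The proof of Lemma~\ref{lem:coloring} adapts the argument of Lau, Wang and Zhou~\cite{LWZ}, which builds on~\cite{BSS,PV}, to several matrix sums at once. As in~\cite{CNW}, a trace takes the place of the dimension. The lower bound in part (b) follows directly from~\cite{NN}, and our use of Warren's theorem~\cite{Warren} to count sign patterns follows the method of~\cite{AFR}.

\section{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the nuclear norm. Unless stated otherwise, constants hidden by $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $p$. We set $\alpha=p/2$.

The thin SVD of $\Ab$ is $\Ub\Sig\Vb^\ts$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. We let
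\[
\Mb=\Ab^\ts\Ab,\qquad \Nb=\Ab^\ts\Wb^\ts\Wb\Ab,\qquad \Eb=\Nb-\Mb,\qquad \Hb=\Wb^\ts\Wb-\Ib .
\]
For $\lambda\ge0$, let $\Sig_\lambda=\diag\{\sigma_i/\sqrt{\sigma_i^2+\lambda}\}$ and
\[
\eta(\lambda)=\big\|\Sig_\lambda\Ub^\ts\Wb^\ts\Wb\Ub\Sig_\lambda-\Sig_\lambda^2\big\| .
\]
Equivalently, $\eta(\lambda)$ is the least $\eta\ge0$ with $-\eta(\Mb+\lambda\Ib)\preceq\Eb\preceq\eta(\Mb+\lambda\Ib)$. It is non-increasing in $\lambda$.

Let $\Gamma=\sum_{i>k}\sigma_i^p$. This is the least cost of a projection of rank at most $k$, and we fix $\Xb_*$ attaining it. A \emph{level} is a number in $\{k,2k,4k,\dots\}$, and the ridge parameter of level $\ell$ is $\lambda_\ell=(\Gamma/\ell)^{2/p}$. Sums over $\ell$ always run over levels. We will use the bounds
\begin{equation}\label{eq:effdim}
\|\Sig_{\lambda_\ell}\|_F^2\le 2\ell\quad(p\le2),\qquad\qquad
\|\Sig_{\lambda_k}\|_F^2\le 2k^{2/p}n^{1-2/p}\quad(p\ge2).
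\end{equation}
In both, the first $k$ diagonal entries contribute at most $k$. For the other entries, use $x/(1+x)\le x^\alpha$ in the first case, and $x/(1+x)\le x$ with H\"older's inequality in the second.

\section{The Structural Result}\label{sec:structural}

All of our upper bounds come from the following sufficient condition.

\begin{theorem}\label{thm:structural}
Let $0<\ve\le1$, and assume that the sketching matrix $\Wb$ satisfies
\begin{align}
\sum_{\ell\le k/\ve}\frac{k}{\ell}\,\eta(\lambda_\ell)&\le\frac{\ve}{2}&&\text{if }p<2,\label{eq:cond1}\\
\eta(\lambda_k)&\le\frac{\ve}{2}&&\text{if }p\ge2.\label{eq:cond2}
\end{align}
Then $\Wb\Ab$ is a $(k,p,O(\ve))$-sketch of $\Ab$, with $c=\|\Ab\Xb_*\|_p^p-\|\Wb\Ab\Xb_*\|_p^p$.
\end{theorem}

\noindent We make two comments. First, each $\eta(\lambda_\ell)$ is the error of a sketched matrix product, of the same form as the first condition of~\cite{CYD}. For $p<2$ several ridge parameters are involved, and level $\ell$ is discounted by $k/\ell$. Second, the sketch may badly distort the small singular values of $\Ab$. The proof shows that this distortion is nearly the same for all projections, so that $c$ absorbs it.

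\begin{proof}
If $\Gamma=0$, then $(1-\ve/2)\Mb\preceq\Nb\preceq(1+\ve/2)\Mb$ and $c=0$, and the claim follows by monotonicity of eigenvalues. Assume $\Gamma>0$, write $\lambda=\lambda_k$, and fix $\Xb$. We must show that
\[
\Delta=\Big|\big(\|\Wb\Ab\Xb\|_p^p-\|\Ab\Xb\|_p^p\big)-\big(\|\Wb\Ab\Xb_*\|_p^p-\|\Ab\Xb_*\|_p^p\big)\Big|\lesssim\ve\|\Ab\Xb\|_p^p .
\]

\paragraph{A cancellation inequality.}
For $u\in[0,1]$ let $\Mb_u=\Mb+u\Eb\succeq\mathbf 0$ and $\Sm=\Mb_u+\lambda\Ib$. Let $\mu_i$ and $\mu_i^*$ be the eigenvalues of $\Xb^\ts\Mb_u\Xb$ and $\Xb_*^\ts\Mb_u\Xb_*$, in non-increasing order and padded with zeros. Put $K=(4\lfloor\alpha\rfloor+6)k$. Either hypothesis gives $\eta(\lambda)\le\ve/2$. Hence $\|\Sm^{-1/2}\Eb\Sm^{-1/2}\|\le\ve$ and $\Sm\preceq\frac32(\Mb+\lambda\Ib)$. Since $k\lambda^\alpha=\Gamma\le\|\Ab\Xb\|_p^p$, the latter bound implies
\begin{equation}\label{eq:top}
\sum_{i\le K}\big[(\mu_i+\lambda)^\alpha+(\mu_i^*+\lambda)^\alpha\big]\lesssim\|\Ab\Xb\|_p^p .
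\end{equation}
Let $f(x)=x^j$ or $f(x)=x^j/(x+t)$, where $0\le j\le\alpha$ is an integer and $t>0$. Suppose that $(x+\lambda)f(x)$ is non-decreasing on $[0,\infty)$. Writing $\Gb_\Xb=\Xb f(\Xb^\ts\Mb_u\Xb)\Xb^\ts$, we claim that
\begin{equation}\label{eq:cancel}
\big|\tr\big(\Eb(\Gb_\Xb-\Gb_{\Xb_*})\big)\big|\le\ve\sum_{i\le K}\big[(\mu_i+\lambda)f(\mu_i)+(\mu_i^*+\lambda)f(\mu_i^*)\big].
\end{equation}
Indeed, $\Mb'=\Xb\Xb^\ts\Mb_u\Xb\Xb^\ts$ differs from $\Mb_u$ by a matrix of rank at most $2k$. By telescoping and the resolvent identity, $f(\Mb')-f(\Mb_u)$ has rank at most $2(j+1)k$. Also $\Gb_\Xb=f(\Mb')-f(0)(\Ib-\Xb\Xb^\ts)$. The same holds for $\Xb_*$, so $\Gb_\Xb-\Gb_{\Xb_*}$ has rank at most $K$. The left side of eqn.~\eqref{eq:cancel} is therefore at most $\ve$ times the sum of the $K$ largest singular values of $\Sm^{1/2}(\Gb_\Xb-\Gb_{\Xb_*})\Sm^{1/2}$. This sum is a norm, and the non-zero eigenvalues of $\Sm^{1/2}\Gb_\Xb\Sm^{1/2}\succeq\mathbf 0$ are those of $(\Xb^\ts\Mb_u\Xb+\lambda\Ib)f(\Xb^\ts\Mb_u\Xb)$. The triangle inequality proves the claim.

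\paragraph{The case $p\ge2$.}
We have $\frac{d}{du}\tr(\Xb^\ts\Mb_u\Xb)^\alpha=\alpha\tr(\Eb\Gb_\Xb)$ with $f(x)=x^{\alpha-1}$. Eqn.~\eqref{eq:cancel} holds for this $f$. If $\alpha$ is an integer, we have just proved it. Otherwise let $j=\lfloor\alpha\rfloor\ge1$. Then $x^{\alpha-1}$ is a positive multiple of $\int_0^\infty\frac{x^j}{x+t}t^{\alpha-j-1}dt$, and we integrate eqn.~\eqref{eq:cancel} over $t$. Since $(x+\lambda)x^{\alpha-1}\le(x+\lambda)^\alpha$, eqn.~\eqref{eq:top} and integration over $u$ finish this case.

\paragraph{The case $p<2$.}
Now $x^\alpha$ is a positive multiple of $\int_0^\infty\log(1+x/t)\,t^{\alpha-1}dt$. Define
\[
\Psi_\Xb(t)=\log\det\big(\Xb^\ts(\Nb+t\Ib)\Xb\big)-\log\det\big(\Xb^\ts(\Mb+t\Ib)\Xb\big).
\]
Then
\[
\Delta\lesssim\underbrace{\int_0^\lambda|\Psi_\Xb(t)-\Psi_{\Xb_*}(t)|\,t^{\alpha-1}dt}_{\Delta_1}
+\underbrace{\int_\lambda^\infty|\Psi_\Xb(t)-\Psi_{\Xb_*}(t)|\,t^{\alpha-1}dt}_{\Delta_2}.
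\]

\paragraph{Bounding $\Delta_1$.}
Let $\theta(t)$ be the least $\theta$ with $e^{-\theta}(\Mb+t\Ib)\preceq\Nb+t\Ib\preceq e^{\theta}(\Mb+t\Ib)$. Complete $\Xb$ to an orthogonal matrix $[\Xb\ \Yb]$, so that $\Yb$ has at most $k$ columns. Jacobi's identity states that $\det(\Xb^\ts\Cb\Xb)=\det\Cb\cdot\det(\Yb^\ts\Cb^{-1}\Yb)$ for $\Cb\succ\mathbf 0$. It shows that $\Psi_\Xb(t)$ is within $k\theta(t)$ of $\Psi_\Ib(t)$, and likewise for $\Xb_*$. Thus $|\Psi_\Xb(t)-\Psi_{\Xb_*}(t)|\le2k\theta(t)$.

For every level $\ell\le k/\ve$, eqn.~\eqref{eq:cond1} gives $\eta(\lambda_\ell)\le1/2$, and so $\theta(t)\le2\eta(\lambda_\ell)$ for $t\ge\lambda_\ell$. Let $t_0$ be the ridge parameter of the largest such level; then $t_0^\alpha\le2\ve\Gamma/k$. For $t<t_0$ we have $\Nb+t\Ib\preceq2(\Mb+t_0\Ib)\preceq(2t_0/t)(\Mb+t\Ib)$, and the same holds with $\Mb$ and $\Nb$ exchanged. Therefore
\[
\Delta_1\lesssim k\int_0^{t_0}\log\frac{2t_0}{t}\,t^{\alpha-1}dt+k\sum_{2k\le\ell\le k/\ve}\eta(\lambda_\ell)\,\lambda_{\ell/2}^\alpha
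\lesssim kt_0^\alpha+\Gamma\sum_{\ell\le k/\ve}\frac k\ell\,\eta(\lambda_\ell)\lesssim\ve\Gamma .
\]

\paragraph{Bounding $\Delta_2$.}
We have $\Psi_\Xb(t)=\int_0^1\tr(\Eb\Gb_\Xb)\,du$ with $f(x)=1/(x+t)$. For $t\ge\lambda$ the function $(x+\lambda)f(x)$ is non-decreasing, so eqn.~\eqref{eq:cancel} applies. Moreover,
\[
\int_\lambda^\infty\frac{x+\lambda}{x+t}\,t^{\alpha-1}dt\le2\int_0^\infty\frac{x+\lambda}{x+\lambda+t}\,t^{\alpha-1}dt\lesssim(x+\lambda)^\alpha .
\]
Eqn.~\eqref{eq:top} now gives $\Delta_2\lesssim\ve\|\Ab\Xb\|_p^p$. Since $\Gamma\le\|\Ab\Xb\|_p^p$, the proof is complete.
\end{proof}

\section{Satisfying the Conditions of Theorem~\ref{thm:structural}}\label{sec:upper}

This section proves the upper bounds of Theorem~\ref{thm:main}. The bound $n$ is attained by $\Wb=\Ib$. For the others, it is enough to bound the left side of eqn.~\eqref{eq:cond1} or~\eqref{eq:cond2} by $O(\ve)$, because $\ve$ can be rescaled by a constant.

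\subsection{Gaussian Sketches}

Let $\Wb$ have independent $N(0,1/s)$ entries. Theorem~4 of Koltchinskii and Lounici~\cite{KL} implies that $\mathbb E\|\Zb^\ts\Hb\Zb\|\lesssim\|\Zb\|_F/\sqrt s+\|\Zb\|_F^2/s$ for every $\Zb$ with $\|\Zb\|\le1$. We take $\Zb=\Ub\Sig_{\lambda_\ell}$ and use eqn.~\eqref{eq:effdim}. If $p<2$ and $s\ge k/\ve^2$, then
\[
\mathbb E\sum_{\ell\le k/\ve}\frac k\ell\,\eta(\lambda_\ell)\lesssim\sum_\ell\frac k\ell\sqrt{\frac\ell s}\lesssim\sqrt{\frac ks}\le\ve .
\]
If $p\ge2$ and $s\ge k^{2/p}n^{1-2/p}/\ve^2$, then $\mathbb E\,\eta(\lambda_k)\lesssim\ve$. Markov's inequality gives all the upper bounds on $\sobl$.

\subsection{Matrix Multiplication with Exact Constraints}

For row selection we need to approximate several matrix products at once, with no logarithmic loss, while computing some of their entries exactly.

\begin{lemma}\label{lem:coloring}
For $j=1,\dots,J$, let $z_{j1},\dots,z_{jm}$ be vectors, let $\Db_j=\sum_iz_{ji}z_{ji}^\ts$, and let $q_j\ge1$ be an integer. Let $F\subseteq\R^m$ be a subspace with $\codim F+1+6\sum_jq_j\le m/2$. Then there is $x\in F\cap[-1,1]^m$, with at least $m/4$ coordinates equal to $-1$, such that
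\[
\Big\|\sum_ix_iz_{ji}z_{ji}^\ts\Big\|\le\frac{4}{q_j}\sqrt{m\,\|\Db_j\|\tr\Db_j}\qquad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Fix one family and one sign, and drop the index $j$. We may assume $\Db\ne\mathbf 0$. After restricting to its range and rescaling, $\Db\succ\mathbf 0$ and $\|\Db\|=1$. Put $T=\tr\Db$, $\beta=\sqrt m/q$, $\kappa=2\sqrt T/(\beta q^2)$, $\Cb(x)=\pm\sum_ix_iz_iz_i^\ts$, and
\[
\Phi(x)=\min_{u>\lambda_{\max}(\Cb(x))}\ \Big\{u+\beta^2\tr\big(\Db(u\Ib-\Cb(x))^{-1}\big)\Big\}.
\]
Then $\Phi(x)\ge\lambda_{\max}(\Cb(x))$ and $\Phi(0)=2\beta\sqrt T$. The function $\Phi$ is continuous, because it is monotone in $\Cb(x)$ and increases by $h$ when $h\Ib$ is added to $\Cb(x)$.

Consider the points $x\in F\cap[-1,1]^m$ that satisfy $\Phi(x)\le\Phi(0)+\kappa\|x\|^2$ for all $2J$ choices of family and sign. They form a compact set containing $0$. Let $x$ be a point of largest norm in this set. It satisfies the required norm bounds, since $\Phi(0)+\kappa m=4\sqrt{mT}/q$. We show that at least $m/2$ of its coordinates are $\pm1$. Then $x$ or $-x$ proves the lemma.

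Suppose not. For each family and sign, let $u$ attain the minimum at $x$, and let $\Rb=(u\Ib-\Cb(x))^{-1}$. Optimality gives $\tr(\Db\Rb^2)=\beta^{-2}$. By Cauchy--Schwarz, $\sum_iz_i^\ts\Rb z_i=\tr(\Db\Rb)\le\sqrt T/\beta$. Discard the at most $q$ coordinates with $z_i^\ts\Rb z_i>\sqrt T/(\beta q)$. On the remaining coordinates, the positive semidefinite quadratic form $Q(y)=\beta^2\tr(\Db\Rb\Cb(y)\Rb\Cb(y)\Rb)$ has trace
\[
\beta^2\sum_{i\text{ remaining}}(z_i^\ts\Rb z_i)(z_i^\ts\Rb\Db\Rb z_i)\le\frac{\beta\sqrt T}{q}\tr(\Rb\Db\Rb\Db)\le\frac{\sqrt T}{\beta q}.
\]
So at most $q$ further linear constraints ensure $Q(y)\le\frac\kappa2\|y\|^2$. One more ensures $\tr(\Db\Rb\Cb(y)\Rb)=0$.

These are at most $6\sum_jq_j$ constraints in all. Hence some unit vector $y\in F$, orthogonal to $x$ and supported on $\{i:|x_i|<1\}$, satisfies all of them. Keeping each $u$ fixed and expanding the resolvent, we get, for small $h>0$,
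\[
\Phi(x+hy)\le\Phi(x)+\tfrac\kappa2h^2+O(h^3)\le\Phi(0)+\kappa\|x+hy\|^2 .
\]
This contradicts the maximality of $\|x\|$.
\end{proof}

\begin{lemma}\label{lem:select}
Let $1\le J\le s$, and let $\Zb_1,\dots,\Zb_J$ have $n$ rows and satisfy $\|\Zb_j\|\le1$ and $\|\Zb_j\|_F^2\le s$. Let $\omega_j\ge1$ satisfy $\sum_j1/\omega_j\le4$. Fix at most $s$ homogeneous linear equations in the entries of $\Hb$. There is a row selection $\Wb$ with at most $40s$ rows such that $\Hb=\Wb^\ts\Wb-\Ib$ satisfies these equations and
\[
\|\Zb_j^\ts\Hb\Zb_j\|\lesssim\omega_j^2\,\|\Zb_j\|_F/\sqrt s\qquad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Write $\Wb^\ts\Wb=\diag\{w_i\}$ and start from $w_i=1$. While $w$ has $m>40s$ non-zero entries, apply Lemma~\ref{lem:coloring} on its support and replace $w_i$ by $w_i(1+x_i)$. Here $z_{ji}$ is $\sqrt{w_i}$ times the $i$-th row of $\Zb_j$, and $q_j=\lceil m/(100\omega_j)\rceil$. The subspace $F$ consists of the updates that preserve the given equations and each trace $\tr\Db_j=\|\Zb_j\|_F^2$. Lemma~\ref{lem:coloring} applies because $s+J+1+6(0.04m+J)\le m/2$.

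Each step removes at least a quarter of the support. Let $B_j$ be the largest value of $\|\Db_j\|$ during the process. Summing a geometric series, the total change in $\Db_j$ up to any step has norm $O(\omega_j\sqrt{B_j}\,\|\Zb_j\|_F/\sqrt s)$. In particular $B_j\le1+O(\omega_j\sqrt{B_j})$. Thus $\sqrt{B_j}\lesssim\omega_j$, and the bound follows.
\end{proof}

With $J=1$ and $\Zb_1=\Ub\Sig_{\lambda_k}$, Lemma~\ref{lem:select} and eqn.~\eqref{eq:effdim} give the upper bounds on $\ssel$ for all $p\ge2$.

\subsection{Row Selection for $p<2$}

If $\Gamma=0$, then $\Ub$ has at most $k$ columns. Lemma~\ref{lem:select} gives $\eta(0)\le\ve$ with $O(k/\ve^2)$ rows, and $\eta(0)=0$ with $O(k^2)$ rows. The smaller of the two is within the claimed bound. From now on $\Gamma>0$.

\paragraph{Splitting into blocks.}
Let $s\ge k/\ve$ be a parameter and let $L$ be the smallest level larger than $s$. Partition $\{1,\dots,r\}$ into sets $I_b$, some possibly empty, indexed by the levels $b\le L$:
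\[
I_k=\{i\le2k\},\qquad I_b=\{b<i\le2b\}\quad(k<b<L),\qquad I_L=\{i>L\}.
\]
If $b>k$ and $i\in I_b$, then $\sigma_i^2\le\lambda_{b/2}$, because $(i-k)\sigma_i^p\le\Gamma$. Let $\Zb$ be obtained from $\Ub$ by multiplying column $i$ by $\sigma_i/\sqrt{\lambda_{L/2}}\le1$ for each $i\in I_L$. Let $\Zb_b$ consist of the columns of $\Zb$ in $I_k\cup\dots\cup I_b$. Then $\|\Zb_b\|\le1$ and $\|\Zb_b\|_F^2\le2b$. For $b=L$ this uses $\sum_{i>L}\sigma_i^2/\lambda_{L/2}\le\sum_{i>L}(\sigma_i^2/\lambda_{L/2})^\alpha\le L/2$.

Let $h_{ab}$ be the spectral norm of the $I_a\times I_b$ block of $\Zb^\ts\Hb\Zb$, and put $\bar p=\max\{p,6/5\}$. For a level $\ell\le L$ we can write $\Ub\Sig_{\lambda_\ell}=\Zb\diag\{y_i\}$. For $i\in I_b$ we have $y_i\le1$ if $b<L$, and $y_i\le(2\ell/b)^{1/p}$ if $b>k$. In all cases $y_i\lesssim\min\{1,\ell/b\}^{1/\bar p}$. The triangle inequality over blocks gives
\begin{align}
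\sum_{\ell\le k/\ve}\frac k\ell\,\eta(\lambda_\ell)
&\lesssim\sum_{a\le b}h_{ab}\sum_\ell\frac k\ell\min\Big\{1,\frac\ell a\Big\}^{1/\bar p}\min\Big\{1,\frac\ell b\Big\}^{1/\bar p}
\lesssim k\sum_{a\le b}h_{ab}\,a^{1/\bar p-1}b^{-1/\bar p}.\label{eq:blocks}
\end{align}
The last step holds because $1<\bar p<2$, so the inner terms decay geometrically on both sides of $\ell=a$.

\paragraph{Choosing the parameters.}
We use one of three choices of $s$ and of a reference pair $(a_*,b_*)$:
\[
\begin{array}{llll}
\text{(I)}&\text{any }p<2:&a_*=b_*=k,&s=k/\ve^2;\\[2pt]
\text{(II)}&p\le4/3:&a_*=b_*=(k/\ve)^{2/3},&s=a_*b_*;\\[2pt]
\text{(III)}&4/3<p<2:&a_*=k,\quad b_*=k^{1-p/2}/\ve^p,&s=a_*b_*.
\end{array}
\]
These values of $s$ are the terms in Theorem~\ref{thm:main}(a). In each case $s\ge k/\ve$ and $k\,a_*^{1/\bar p-1}b_*^{1/2-1/\bar p}=\ve\sqrt s$.

Give the block $(a,b)$ the coordinates $i=\log_2(a/a_*)$ and $j=\log_2(b/b_*)$, which lie in a translate of $\mathbb Z^2$. We apply Lemma~\ref{lem:select}, with a constant multiple of $s$, to the matrices $\Zb_b$ with weights $\omega_b=(1+|j|)^2$. This gives $h_{ab}\lesssim(1+|j|)^4\sqrt{b/s}$ for $a\le b$. We use the linear equations to make some blocks \emph{exact}, meaning that $h_{ab}=0$. A block with $b<L$ costs at most $4ab$ equations. By eqn.~\eqref{eq:blocks},
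\begin{equation}\label{eq:phi}
\sum_{\ell\le k/\ve}\frac k\ell\,\eta(\lambda_\ell)\lesssim\ve\sum_{\substack{a\le b\\ \text{not exact}}}(1+|j|)^4\,2^{-\varphi(i,j)},
\qquad\varphi(i,j)=\Big(1-\frac1{\bar p}\Big)i+\Big(\frac1{\bar p}-\frac12\Big)j .
\end{equation}
Under choice (I) we have $i,j\ge0$, and both coefficients of $\varphi$ are positive. The right side is then $O(\ve)$ with no exact blocks at all.

\paragraph{Choosing the exact blocks for $p\ne4/3$.}
Under choice (II), all blocks lie in the half-plane $i\le j$. Its intersection with $\{i+j\ge0\}$ is the cone generated by $(-1,1)$ and $(1,1)$, and
\[
\varphi(-1,1)=\tfrac2{\bar p}-\tfrac32>0,\qquad\varphi(1,1)=\tfrac12 .
\]
Under choice (III), all blocks lie in the half-plane $i\ge0$. The corresponding cone is generated by $(1,-1)$ and $(0,1)$, and
\[
\varphi(1,-1)=\tfrac32-\tfrac2p>0,\qquad\varphi(0,1)=\tfrac1p-\tfrac12>0 .
\]
In either case, $\max\{\varphi(i,j),-(i+j)\}$ is positive on the half-plane away from the origin. By homogeneity and compactness, it is at least $c_p(|i|+|j|)$ there, for some $c_p>0$.

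Make a block exact if $-(i+j)\ge c_p(|i|+|j|)$. Such a block has $ab=s\,2^{i+j}\le s\,2^{-c_p(|i|+|j|)}$. Hence $b<L$, and the total number of equations is $O(s)$. Every other block has $\varphi(i,j)\ge c_p(|i|+|j|)$, so the right side of eqn.~\eqref{eq:phi} is $O(\ve)$.

\paragraph{Choosing the exact blocks for $p=4/3$.}
Use choice (II), for which $\varphi(i,j)=(i+j)/4$, and make all blocks with $i+j\le0$ exact. Let $\Lambda=\log_2(2/\ve)$, so that $-\Lambda\le i\le j$. For each value of $v=i+j$ there are $O(\Lambda+|v|)$ blocks, all with $|j|\le\Lambda+|v|$. We thus need $O(s\Lambda)$ equations, and so $O(s\Lambda)$ rows, and eqn.~\eqref{eq:phi} gives $O(\ve\Lambda^5)$. Dividing $\ve$ by a constant multiple of $\Lambda^5$ completes the upper bounds of Theorem~\ref{thm:main}.

\section{Matching Lower Bounds}\label{sec:lower}

\subsection{Inputs of Rank $k$}\label{sec:rankk}

Let $\Ab$ have rank $k$. The projection onto its row space has cost zero for both $\Ab$ and $\Wb\Ab$, which forces $c=0$. Projections onto hyperplanes of the row space then give $\|\Wb\Ab x\|=(1\pm O(\ve))\|\Ab x\|$ for all $x$.

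Nelson and Nguyen~\cite[Theorem 6]{NN} proved that a distribution of matrices that preserves the norms on each $k$-dimensional subspace of $\R^n$ within $1\pm\ve$, with $\ve$ and the failure probability below $1/3$, needs $\Omega(\min\{n,k/\ve^2\})$ rows. This proves Theorem~\ref{thm:main}(b).

For row selection we use the standard example of the complete graph. Let $\Ab$ have the $m=\binom{k+1}{2}$ rows $e_i-e_j$, $1\le i<j\le k+1$, and let $\Wb^\ts\Wb=\diag\{w_e\}$ have at most $s$ non-zero entries. Then $\|\Eb\|\lesssim\ve k$. The off-diagonal entries give $\sum_e(w_e-1)^2\le\|\Eb\|_F^2\lesssim\ve^2k^3$, and the trace gives $\sum_ew_e\ge m/2$. If $s\le m/4$, Cauchy--Schwarz on the support of $w$ yields $\sum_e(w_e-1)^2\ge m^2/(16s)$. Hence
\begin{equation}\label{eq:easy}
\sup_n\ssel(n)\gtrsim\min\{k^2,\,k/\ve^2\}.
\end{equation}

\subsection{A Necessary Condition for Two-Level Spectra}

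The remaining bounds use inputs with just two distinct singular values. For integers $k\le a\le b$, let $[\Ub_1\ \Ub_2]$ have orthonormal columns, with $\Ub_1\in\R^{n\times a}$ and $\Ub_2\in\R^{n\times b}$, and set
\begin{equation}\label{eq:hard}
\Ab=\big[\,\Ub_1\ \ \sqrt\rho\,\Ub_2\,\big],\qquad\rho=\tfrac14(a/b)^{2/p},\qquad\delta=4\ve a/k .
\end{equation}
The next lemma says that a sketch of such a matrix must approximate two matrix products, up to an error of low rank. It makes no assumption on $\Wb$.

\begin{lemma}\label{lem:necessary}
For all $p>0$ and $0<\tau<1$ there are $\delta_0,C>0$ with the following property. If $\delta\le\delta_0$ and $\Wb\Ab$ is a $(k,p,\ve)$-sketch of the matrix in eqn.~\eqref{eq:hard}, then
\[
\Ub_1^\ts\Hb\Ub_1=\Rb_1+\Eb_1,\qquad\Ub_2^\ts\Hb\Ub_1=\Rb_2+\Eb_2,
\]
where $\Rb_1$ and $\Rb_2$ have rank at most $\tau a$, $\|\Eb_1\|\le\tau$, and $\|\Eb_2\|\le C\delta/\sqrt\rho$.
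\end{lemma}

\begin{proof}
In this proof, hidden constants may also depend on $\tau$, and we take $\delta_0\le1/4$. Let $\Pib$ be the projection onto the first $a$ coordinates, so that $\Mb=\rho\Ib+(1-\rho)\Pib$.

\paragraph{The gain of a projection.}
For $\Yb$ with $j\le k$ orthonormal columns, let $\gain_\Bb(\Yb)=\|\Bb\|_p^p-\|\Bb(\Ib-\Yb\Yb^\ts)\|_p^p$. Every cost of $\Ab$ is at most $\|\Ab\|_p^p\le2a$. Subtracting two instances of eqn.~\eqref{eq:pcp} eliminates $c$ and gives
\begin{equation}\label{eq:gain}
|\gain_{\Wb\Ab}(\Yb)-\gain_\Ab(\Yb)|\le\delta k .
\end{equation}
If $\Yb^\ts\Pib\Yb$ has eigenvalues $x_1,\dots,x_j$, the compression of $\Pib$ to the orthogonal complement of $\Yb$ has eigenvalues $1-x_1,\dots,1-x_j$, together with $a-j$ ones and $b-j$ zeros. Therefore
\[
\gain_\Ab(\Yb)=\tr g(\Yb^\ts\Pib\Yb),\qquad g(x)=1+\rho^\alpha-\big(1-(1-\rho)x\big)^\alpha .
\]
The function $g$ is increasing on $[0,1]$, and $g'\gtrsim1$ on $[0,1/2]$. Also $0\le1-g(x)\lesssim(1-x)^\beta$, where $\beta=\min\{\alpha,1\}$.

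\paragraph{Using the symmetries of the sketch.}
Fix an orthonormal eigenbasis of $\Nb$, with eigenvalues $\nu_i$. Below, ``diagonal'' refers to this basis. Let $\Ob$ be a diagonal matrix of signs. It commutes with $\Nb$, so $\gain_{\Wb\Ab}(\Ob\Yb)=\gain_{\Wb\Ab}(\Yb)$. With $\Pib'=\Ob\Pib\Ob$, eqn.~\eqref{eq:gain} gives
\[
\tr g(\Yb^\ts\Pib\Yb)-\tr g(\Yb^\ts\Pib'\Yb)\le2\delta k .
\]
Let $\theta_1\ge\dots\ge\theta_a$ be the principal angles between the ranges of $\Pib$ and $\Pib'$. The pairs of principal vectors with $\theta_i>0$ span mutually orthogonal planes that are invariant under both projections. For each such $i\le k$, take the unit vector in the $i$-th plane that makes angles $\pi/4-\theta_i/2$ and $\pi/4+\theta_i/2$ with the principal vectors of $\Pib$ and $\Pib'$, respectively. Let these vectors be the columns of $\Yb$. Then $\Yb^\ts\Pib\Yb$ has eigenvalues $(1+\sin\theta_i)/2$ and $\Yb^\ts\Pib'\Yb$ has eigenvalues $(1-\sin\theta_i)/2$. It follows that $\sum_{i\le k}\sin\theta_i\lesssim\delta k$, and hence
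\begin{equation}\label{eq:reflect}
\|\Ob\Pib-\Pib\Ob\|_1=\|\Pib'-\Pib\|_1=2\sum_{i\le a}\sin\theta_i\lesssim\delta a .
\end{equation}
Every diagonal contraction is a convex combination of diagonal sign matrices, so
\begin{equation}\label{eq:commute}
\|\Tb\Pib-\Pib\Tb\|_1\lesssim\delta a\,\|\Tb\|\qquad\text{for every diagonal }\Tb .
\end{equation}

\paragraph{Locating the eigenvalues.}
Let $\overline\Pib=\diag\{\pi_i\}$ be the diagonal part of $\Pib$. It is the average of $\Ob\Pib\Ob$ over all $\Ob$, so eqn.~\eqref{eq:reflect} gives $\|\Pib-\overline\Pib\|_1\lesssim\delta a$. Thus $\sum_i\pi_i(1-\pi_i)=\tr(\Pib(\Pib-\overline\Pib))\lesssim\delta a$. Let $J=\{i:\pi_i\ge1-\sqrt\delta\}$, and let $\Pib_J$ be the corresponding diagonal projection. Then $|J|\le2a$ and
\[
\|\Pib-\Pib_J\|_1\le\|\Pib-\overline\Pib\|_1+\delta^{-1/2}\sum_i\pi_i(1-\pi_i)\lesssim\sqrt\delta\,a .
\]
Let $\Yb$ consist of the eigenvectors indexed by a set $S\subseteq J$ with $|S|\le k$. Then $\gain_{\Wb\Ab}(\Yb)=\sum_{i\in S}\nu_i^\alpha$. The eigenvalues of $\Yb^\ts\Pib\Yb$ have mean at least $1-\sqrt\delta$, so concavity of $x^\beta$ gives $0\le|S|-\gain_\Ab(\Yb)\lesssim\delta^{\beta/2}k$. Split $J$ into $O(a/k)$ such sets, on each of which $\nu_i-1$ has constant sign. By eqn.~\eqref{eq:gain},
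\[
\sum_{i\in J}|\nu_i^\alpha-1|\lesssim\delta^{\beta/2}a .
\]
Eqn.~\eqref{eq:gain} also shows that the $k$ largest numbers $\nu_i^\alpha$ sum to at most $2k$. So fewer than $\tau k/2$ of the $\nu_i^\alpha$ exceed $4/\tau$. Let $\Tb$ be $\Nb$ with these eigenvalues replaced by zero. Then $\rank(\Nb-\Tb)\le\tau a/2$, $\|\Tb\|\lesssim1$, and $|\Tb_{ii}-1|\lesssim|\nu_i^\alpha-1|$ for all $i$.

\paragraph{Final bound.}
By eqn.~\eqref{eq:commute}, $\|(\Ib-\Pib)\Tb\Pib\|_1\lesssim\delta a$. Moreover,
\[
\|\Pib(\Tb-\Ib)\Pib\|_1\le\|(\Tb-\Ib)\Pib_J\|_1+\|\Tb-\Ib\|\,\|\Pib-\Pib_J\|_1\lesssim\delta^{\beta/2}a .
\]
A matrix of nuclear norm $z$ is within spectral distance $2z/(\tau a)$ of a matrix of rank at most $\tau a/2$. The blocks $\Pib(\Nb-\Ib)\Pib$ and $(\Ib-\Pib)\Nb\Pib$ are $\Ub_1^\ts\Hb\Ub_1$ and $\sqrt\rho\,\Ub_2^\ts\Hb\Ub_1$. The lemma follows for small enough $\delta_0$.
\end{proof}

\subsection{Row Selection for $p\le2$}

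We need a sign matrix that stays far from low rank even after a constant fraction of its entries is changed.

\begin{lemma}\label{lem:rigid}
There is an absolute constant $\tau_0>0$ such that for all $1\le a\le b$ there are signs $\xi_{ij}$, $i\le a$, $j\le b$, with the following property. Every $\Rb\in\R^{a\times b}$ of rank at most $\tau_0a$ has $\xi_{ij}\Rb_{ij}\le0$ for more than $ab/4$ pairs $(i,j)$.
\end{lemma}

\begin{proof}
If $\tau_0a<1$, then $\Rb=\mathbf 0$ and any signs work. Otherwise, factoring $\Rb$ expresses its entries as $ab$ quadratic polynomials in $v=\lfloor\tau_0a\rfloor(a+b)\le2\tau_0ab$ variables. A small perturbation of the factors removes zero entries and keeps all other signs. By Warren's theorem~\cite{Warren}, $m\ge v$ polynomials of degree at most $D$ in $v$ variables take at most $(4eDm/v)^v$ sign patterns in $\{\pm1\}^m$. Here this is at most $(4e/\tau_0)^{2\tau_0ab}\le2^{0.1ab}$ for small $\tau_0$. A Hamming ball of radius $ab/4$ has at most $2^{0.82ab}$ points, so the balls around these patterns miss some sign matrix.
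\end{proof}

Let $\zeta=\ve\sqrt k$. The bound in Theorem~\ref{thm:main}(a) equals $k^2\min\{\zeta^{-2},\zeta^{-\gamma}\}$. Let $c_0>0$ be a small constant depending on $p$. If $\zeta\ge c_0$, the lower bound follows from eqn.~\eqref{eq:easy}. If $\zeta<c_0$, choose
\[
a=b=\lfloor k(c_0/\zeta)^{2/3}\rfloor\quad\text{if }p\le4/3,\qquad\quad
a=k,\ \ b=\lfloor k(c_0/\zeta)^p\rfloor\quad\text{if }p>4/3 .
\]
In both cases $k\le a\le b$, $ab\gtrsim k^2\zeta^{-\gamma}$, and
\begin{equation}\label{eq:small}
\delta\le\delta\sqrt{a/\rho}=8\zeta\,(a/k)^{3/2}(b/a)^{1/p}\le8c_0 .
\end{equation}

\paragraph{The input.}
Let $n=ab+a+b$, and index the first $ab$ rows by pairs $(i,j)$. Row $(i,j)$ of $\Ub_1\in\R^{n\times a}$ is $e_i/\sqrt b$. Row $(i,j)$ of an auxiliary matrix $\Gb\in\R^{n\times b}$ is $\xi_{ij}e_j/\sqrt a$, with signs from Lemma~\ref{lem:rigid}. The other rows of both matrices are zero. Both have orthonormal columns, and $\|\Gb^\ts\Ub_1\|_F=1$. Choose $\Ub_2\in\R^{n\times b}$ so that $[\Ub_1\ \Ub_2]$ has orthonormal columns and its range contains that of $\Gb$. Define $\Ab$ by eqn.~\eqref{eq:hard}.

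\paragraph{More than $ab/8$ rows are needed.}
Suppose that a row selection with at most $ab/8$ rows gives a $(k,p,\ve)$-sketch of $\Ab$. Apply Lemma~\ref{lem:necessary} with $\tau=\min\{\tau_0/2,1/10\}$. Since $\Gb=\Ub_1\Ub_1^\ts\Gb+\Ub_2\Ub_2^\ts\Gb$,
\[
\Gb^\ts\Hb\Ub_1=\underbrace{\Gb^\ts\Ub_1\Rb_1+\Gb^\ts\Ub_2\Rb_2}_{\Rb_3}+\underbrace{\Gb^\ts\Ub_1\Eb_1+\Gb^\ts\Ub_2\Eb_2}_{\Eb_3}.
\]
Here $\rank\Rb_3\le\tau_0a$. By eqn.~\eqref{eq:small}, $\|\Eb_3\|_F\le\tau+C\delta\sqrt{a/\rho}\le1/5$ if $c_0$ is small.

On the other hand, if row $(i,j)$ is not selected, the $(j,i)$ entry of $\Gb^\ts\Hb\Ub_1$ is $-\xi_{ij}/\sqrt{ab}$. Apply Lemma~\ref{lem:rigid} to $-\Rb_3^\ts$. It gives more than $ab/8$ unselected pairs at which the entry of $\Eb_3$ has absolute value at least $1/\sqrt{ab}$. So $\|\Eb_3\|_F^2>1/8$, a contradiction. This completes the proof of Theorem~\ref{thm:main}(a).

\subsection{Both Models for $p>2$}\label{sec:large}

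Take $a=k$ and $b=n-k$ in eqn.~\eqref{eq:hard}, so that $[\Ub_1\ \Ub_2]$ is orthogonal and $\delta=4\ve$. Let $\Pb_\Wb$ be the projection onto the row space of $\Wb$. If $s$ rows suffice in either model, then there is such an input with a successful sketch satisfying
\begin{equation}\label{eq:incoherent}
\|\Pb_\Wb\Ub_1\|_F^2\le10ks/n .
\end{equation}
For row selection, let the columns of $\Ub_1$ be the normalized indicators of $k$ disjoint sets of size $\lfloor n/k\rfloor$. For oblivious sketches, draw $[\Ub_1\ \Ub_2]$ uniformly from the orthogonal group. The left side of eqn.~\eqref{eq:incoherent} then has expectation at most $ks/n$, so the sketch succeeds and eqn.~\eqref{eq:incoherent} holds with probability at least $4/5$.

Apply Lemma~\ref{lem:necessary} with $\tau=1/8$. At most $k/8$ singular values of $\Pb_\Wb\Ub_1$ exceed $\sqrt{80s/n}$. Hence some unit vector $x$ has $\Rb_1x=0$, $\Rb_2x=0$ and $\|\Pb_\Wb\Ub_1x\|\le\sqrt{80s/n}$. Let $y=\Wb^\ts\Wb\Ub_1x$, which lies in the row space of $\Wb$. Then $\Ub_1^\ts y=x+\Eb_1x$ and $\Ub_2^\ts y=\Eb_2x$, and so
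\[
\frac78\le\langle\Ub_1x,y\rangle=\langle\Pb_\Wb\Ub_1x,y\rangle\le\sqrt{\frac{80s}{n}}\,\|y\|\lesssim\sqrt{\frac sn}\,\Big(1+\ve\Big(\frac nk\Big)^{1/p}\Big).
\]
Thus $s\gtrsim\min\{n,k^{2/p}n^{1-2/p}/\ve^2\}$, which completes the proof of Theorem~\ref{thm:main}.

\subsection{The Spectral Norm and the Additive Constant}\label{sec:limits}

We close with two short arguments about the boundaries of Definition~\ref{def:pcp}.

\paragraph{The spectral norm needs $\Omega(n)$ rows.}
Let $[u\ \Ub_2]$ be orthogonal and let $\Ab=[u\ \ \Ub_2/2]$. As in Section~\ref{sec:large}, in either model we may assume $\|\Pb_\Wb u\|^2\le10s/n$. The vector $z=\Ab^{-1}(\Ib-\Pb_\Wb)u$ satisfies $\Wb\Ab z=0$ and $\|z-e_1\|\le2\|\Pb_\Wb u\|$. So the sketch has the same residual for the projection onto $z$ as for the zero projection. The true spectral costs are at most $\frac12+2\sqrt{10s/n}$ and exactly $1$, respectively. Hence small relative error requires $s=\Omega(n)$.

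\paragraph{Row selection with $c=0$ needs $\Omega(n)$ rows for $p<2$.}
Let $k=1$, $\ve\le1/2$, $\Ab=[\,n^{1/p-1/2}\mathbf 1\ \ \Ib_n\,]$ and $\Wb^\ts\Wb=\diag\{w_i\}$. The projection onto the first coordinate gives $\sum_iw_i^\alpha\ge n/2$. The zero projection gives $(n^{2/p-1}\sum_iw_i)^\alpha\le\|\Wb\Ab\|_p^p\le3n$, so $\sum_iw_i\lesssim n$. By H\"older's inequality, $n/2\le s^{1-\alpha}(\sum_iw_i)^\alpha$, and therefore $s\gtrsim n$.

\section{Conclusion}

We have determined the optimal size of projection-cost preserving sketches in Schatten norms, for both row selection and oblivious sketching. Dimension-free sketches exist exactly when $p\le2$. For $p<2$ and small $\ve$, selected rows outperform every oblivious sketch, and the optimal exponent of $1/\ve$ is $\max\{p,4/3\}$.

Some questions remain. At $p=4/3$ our bounds for row selection differ by a power of $\log(1/\ve)$, and our constants are not uniform in $p$. Lemma~\ref{lem:coloring} is proved by compactness, and we have not analyzed the time needed to find an optimal row selection. Finally, one can ask for the analogue of Theorem~\ref{thm:main} for a general unitarily invariant norm.

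\begin{thebibliography}{99}\small

\bibitem{AFR} N.~Alon, P.~Frankl, and V.~R\"odl. Geometrical realization of set systems and probabilistic communication complexity. In \emph{FOCS}, 1985.

\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41(6):1704--1721, 2012.

\bibitem{CYD} A.~Chowdhury, J.~Yang, and P.~Drineas. Structural conditions for projection-cost preservation via randomized matrix multiplication. arXiv:1705.10102, 2017.

\bibitem{CEMMP} M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco, and M.~Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In \emph{STOC}, 2015.

\bibitem{CMM} M.~B. Cohen, C.~Musco, and C.~Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In \emph{SODA}, 2017.

\bibitem{CNW} M.~B. Cohen, J.~Nelson, and D.~P. Woodruff. Optimal approximate matrix product in terms of stable rank. In \emph{ICALP}, 2016.

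\bibitem{JRT} A.~Jambulapati, V.~Reis, and K.~Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. arXiv:2305.08434, 2023.

\bibitem{KL} V.~Koltchinskii and K.~Lounici. Concentration inequalities and moment bounds for sample covariance operators. arXiv:1405.2468, 2014.

\bibitem{LWZ} L.~C. Lau, R.~Wang, and H.~Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.

\bibitem{LW} Y.~Li and D.~P. Woodruff. Input-sparsity low rank approximation in Schatten norm. arXiv:2004.12646, 2020.

\bibitem{LMW} H.~Lin, V.~Mirrokni, and D.~P. Woodruff. Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047, 2026.

\bibitem{MM} C.~Musco and C.~Musco. Projection-cost-preserving sketches: proof strategies and constructions. arXiv:2004.08434, 2020.

\bibitem{NN} J.~Nelson and H.~L. Nguyen. Lower bounds for oblivious subspace embeddings. arXiv:1308.3280, 2013.

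\bibitem{PV} L.~Pesenti and A.~Vladu. Discrepancy minimization via regularization. In \emph{SODA}, 2023.

\bibitem{RR} V.~Reis and T.~Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In \emph{SODA}, 2020.

\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.

\bibitem{WY} D.~P. Woodruff and T.~Yasuda. Ridge leverage score sampling for $\ell_p$ subspace approximation. arXiv:2407.03262, 2024.

\end{thebibliography}

\end{document}
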